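\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\begin{document}
\begin{center}
{\LARGE\bfseries Equilibrium Fluctuations in Random Matrix Games\\[2pt] with Heavy-Tailed Payoffs\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Does a large random zero-sum game still have Gaussian fluctuations when its payoffs have no variance? We consider $n\times n$ games with independent entries from a fixed nondegenerate symmetric law in the Feller class. This class allows atoms and contains the domains of attraction of the stable laws of every index $0<\alpha\le2$. The two support sizes share one Gaussian fluctuation about $n/2$, with variance asymptotic to $n/8$. The standardized value has an independent Gaussian limit, and all fixed moments converge. This extends the limit theorem that Zhou proved for finite variance. In a stable domain of attraction with norming sequence $b_n$, the standard deviation of the value is asymptotic to $c_\alpha b_n n^{-3/2}$, with an explicit $c_\alpha$. For atomless laws in such a domain we also find the limiting distribution of the strategy weights. The proof compares the equilibrium with the solution of a regularized game, whose law is computed exactly by averaging signs.
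\end{abstract}

\section{The game beyond finite variance}\label{sec:main}

Sums of independent payoffs cease to be Gaussian once the tails are heavy enough. The value of a matrix game is also a weighted sum of payoffs, but its weights are chosen by players who have seen the matrix. Do their choices restore a Gaussian law? If so, what replaces the variance in its scale?

The fluctuations of support and value were first studied numerically by Faris and Maier \cite{FM}. For Gaussian entries, Berg and Engel \cite{BE} computed the weights by the replica method, Jonasson \cite{Jon} found the asymptotic mean support, and Cosson and Massouli\'e \cite{CM} showed that the value has order $1/n$. Zhou \cite[Theorem 1.1]{Zhou} proved a joint Gaussian limit, with moments, for every symmetric law of finite positive variance. That proof finds the shape of the optimal strategies by replacing entries with Gaussians, which uses the variance. With heavy tails, Roberts \cite{Rob} obtained exact formulas and asymptotics for Cauchy entries. The Cauchy law is special because a mixed strategy has the same payoff distribution against a fresh action whatever its weights. For other laws the weights must be determined.

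Let $Y$ be symmetric about zero and not almost surely zero. Another center of symmetry would only translate the value. Let $B_n$ be an $n\times n$ matrix of independent copies of $Y$, and put
\[
 W_n=V(B_n),\qquad V(B)=\max_p\min_q p^\top Bq ,
\]
where $p,q$ range over probability vectors. Let $K_R,K_C$ be the support sizes of any measurably chosen optimal row and column strategies. Our tail assumption is Feller's condition \cite{Fel},
\begin{equation}\label{eq:feller}
 \limsup_{t\to\infty}\frac{t^2\,\Pp(|Y|>t)}{\E[Y^2;\,|Y|\le t]}<\infty .
\end{equation}
Put $Q(t)=\E\min(Y^2/t^2,1)$, and let $b_n$ be any positive sequence with $nQ(b_n)\asymp1$. This is the order of a sum of $n$ entries.

\begin{theorem}[The joint limit in the Feller class]\label{thm:main}
Let $Y$ be symmetric and nondegenerate and satisfy \eqref{eq:feller}. Then $\tau_n=\sd(W_n)$ is finite for large $n$, and $\tau_n\asymp b_nn^{-3/2}$. For independent standard normal variables $Z_1,Z_2$,
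\begin{equation}\label{eq:main}
 \left(\frac{K_R-n/2}{\sqrt{n/8}},\ \frac{K_C-n/2}{\sqrt{n/8}},\ \frac{W_n}{\tau_n}\right)
 \Longrightarrow (Z_1,Z_1,Z_2).
\end{equation}
For each fixed $s>0$, the $s$th absolute moment of each coordinate tends to $\E|Z_1|^s$. In particular $\Var(K_R)\sim\Var(K_C)\sim n/8$.
\end{theorem}

In the domain of attraction of a stable law of index $\alpha$, the ratio in \eqref{eq:feller} tends to $(2-\alpha)/\alpha$. There the scale can be evaluated. Let $Z$ be standard normal and $Z_+=\max(Z,0)$. Let $S$ be independent of $Z$ with $\E e^{-tS}=e^{-t^{\alpha/2}}$, so that $S=1$ when $\alpha=2$.

\begin{theorem}[The scale and the weights in a stable domain]\label{thm:stable}
Let $Y$ be symmetric and $0<\alpha\le2$. Suppose that sums of $n$ independent copies of $Y$, divided by $b_n$, converge to the law with characteristic function $e^{-|t|^\alpha}$. Then Theorem~\ref{thm:main} holds with $\tau_n\sim c_\alpha b_nn^{-3/2}$, where
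\begin{equation}\label{eq:constant}
 c_\alpha=\frac{\pi^2}{\sqrt8\,\Gamma(1+1/\alpha)^2}
 \left(\frac{\Gamma((1+\alpha)/2)}{2\sqrt\pi\,\Gamma(1+\alpha/2)}\right)^{1/\alpha}.
\end{equation}
If $Y$ is also atomless and $q$ is the optimal strategy of either player, then $n^{-1}\sum_j\delta_{nq_j}$ converges weakly in probability to the law of the mean-one variable
\begin{equation}\label{eq:weights}
 \frac{\pi}{\sqrt2\,\Gamma(1+1/\alpha)}\,\frac{Z_+}{\sqrt S}.
\end{equation}
\end{theorem}

For finite variance $\sigma^2$ we have $b_n\sim\sigma\sqrt{n/2}$ and $c_2=\pi/\sqrt2$, which gives Zhou's scale $\pi\sigma/(2n)$. If $\Pp(|Y|>t)\sim t^{-2}$, the scale becomes $\pi\sqrt{\log n}/(2n)$. For standard stable entries it is $c_\alpha n^{1/\alpha-3/2}$, and the limit is Gaussian even when the entries have no mean. Theorem~\ref{thm:main} also covers laws outside every domain of attraction, such as the one with mass $2^{-k-1}$ at each of $\pm2^k$, $k\ge1$. The mixture $Z/\sqrt S$ behind \eqref{eq:weights} was found by Aggarwal, Lopatto and Marcinek for the median eigenvector of a L\'evy matrix \cite[Corollary 2.11]{ALM}. We do not use their theorem.

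Section~\ref{sec:joint} follows Zhou's method of scores to reduce the theorems to a statement about the optimal weights. The new work is the proof of that statement. Section~\ref{sec:regularized} solves a game with a small quadratic penalty and a random linear field. Section~\ref{sec:fresh} shows that a fresh row can hardly distinguish its solution from the true optimum, and deduces that the two are nearly proportional. Section~\ref{sec:atoms} treats the supports for laws with atoms. From \cite{Zhou} we assume only two finite-size facts, restated in Section~\ref{sec:scores}. Neither involves moments.

\section{From the strategy weights to the joint limit}\label{sec:joint}

Positive constants $c,C$ may depend on the law and on $(b_n)$, and $n$ is large. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Convergence w.o.p.\ means that each fixed tolerance is met w.o.p.

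\subsection{The rescaled board}

Let $N$ be uniform on $[-1,1]$ and independent of $Y$, and put
\[
 \xi=(Y+\varepsilon_nN)/b_n .
\]
If $Y$ is atomless, take $\varepsilon_n=0$. Otherwise take any $0<\varepsilon_n\le e^{-n}$, to be chosen in Section~\ref{sec:atoms}. Let $M$ be the board of independent copies of $\xi$ obtained from $B_n$ in this way. The letter $a$ denotes a fresh vector of independent copies of $\xi$. Define
\[
 \ell(t)=n\,\E\min(t^2\xi^2,1),\qquad \cL(x)=\frac1n\sum_j\ell(x_j),\qquad
 \phi(t)=\E\cos t\xi,\qquad u_n=n(1-\phi).
\]
The function $s\mapsto\ell(\sqrt s)$ is nondecreasing and concave, and $\sqrt{\cL}$ is subadditive by Minkowski's inequality.

\begin{lemma}\label{lem:entry}
We have $c\sqrt n\le b_n\le n^C$, and there is $\beta\in(0,2]$ for which the following hold.
\begin{enumerate}
\item[(a)] $\ell(1)\asymp1$ and $\ell(b_n)\sim nQ(1)$. For $\lambda\ge1$ we have $\ell(\lambda t)\le\lambda^2\ell(t)$, and also $\ell(\lambda t)\ge c\lambda^\beta\ell(t)$ if $\lambda|t|\le b_n$.
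\item[(b)] $n\E[\xi^2;|\xi|\le s]\ge cs^2$ for $n^{-1/4}\le s\le1$.
\item[(c)] $u_n\le2\ell$, and $n(1-|\phi(t)|)\ge c\ell(t)$ for $|t|\le cb_n$.
\item[(d)] For deterministic $x$, both $\Pp(|a^\top x|\ge1)$ and $\Pp(\sum_ja_j^2x_j^2\ge1)$ are at most $\cL(x)$. If $a^\top x\to0$ in probability along a sequence of such vectors, then $\cL(x)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_0(t)=t^{-2}\E[Y^2;|Y|\le t]$. Then $Q'=-2Q_0/t$ almost everywhere, and \eqref{eq:feller} says that $Q_0\ge\beta Q/2$ for some $\beta>0$ and all large $t$. Thus $t^\beta Q(t)$ is eventually nonincreasing, while $t^2Q(t)$ is nondecreasing. This bounds $b_n$. Moreover
\[
 \bigl|\sqrt{\ell(t)/n}-\sqrt{Q(b_n/t)}\bigr|\le\varepsilon_nt/b_n ,
\]
so $\ell(t)\sim nQ(b_n/t)$ uniformly for $0<t\le b_n$. This proves (a). The left side of (b) is at least $\frac14s^2nQ_0(sb_n/2)\ge cs^2nQ(b_n)$.

For (c), write $\phi_Y(t)=\E\cos tY$. Use $|\phi(t)|\le|\phi_Y(t/b_n)|$ and $1-|\phi_Y(s)|\ge Q_0(1/s)/3$ for small $s>0$. The bounds in (d) follow by truncating each summand at one and applying Markov's inequality. Finally, if $a^\top x\to0$, then $\sum_j(1-\phi(tx_j))\to0$ uniformly on $[0,1]$. Integrate in $t$ and use $1-(\sin s)/s\ge c\min(s^2,1)$.
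\end{proof}

The functions $\sqrt{u_n}$ are even and subadditive, and $u_n(t)\le C(|t|^\beta+t^2)$. Every subsequence therefore has a further subsequence along which $u_n\to u$ locally uniformly. The limit satisfies $u(t)\ge c|t|^\beta$ for $|t|\ge1$. Suppose that deterministic vectors $x$ of length $n+O(1)$ have empirical laws tending to $\nu$, and that $n^{-1}\sum_jx_j^4\le C$. Taking logarithms then gives
\begin{equation}\label{eq:cf}
 \E e^{ita^\top x}=\prod_j\Bigl(1-\frac{u_n(tx_j)}n\Bigr)\longrightarrow\exp\Bigl(-\int u(ts)\,\nu(ds)\Bigr).
\end{equation}

The entries of $M$ are atomless. Almost surely, its optimal strategies $p,q$ are therefore unique and have a common support size $K$. Put
\[
 w=nq,\qquad v=nV(M),\qquad\text{so that}\qquad |v-nW_n/b_n|\le n\varepsilon_n/b_n .
\]
The next statement is proved in Sections~\ref{sec:regularized} and~\ref{sec:fresh}.

\begin{proposition}[The profile of the weights]\label{prop:profile}
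We have $|v|\le n^{-1/2+o(1)}$ w.o.p. Every subsequence has a further subsequence along which $u_n\to u$ and the following objects exist.
\begin{enumerate}
\item[(i)] A variable $\omega=Z_+/\sqrt\Sigma$ with mean one and finite moments, where $\Sigma\in(0,\infty)$ is independent of $Z$. If $u(t)=|t|^\alpha$, then $\Sigma$ is distributed as a constant multiple of $S$.
\item[(ii)] Sets $\cB_n$ of boards, with $\Pp(M\notin\cB_n)=O(n^{-1/13})$, on which $|v|\le n^{-1/3}$. For every deterministic choice of boards in $\cB_n$, the empirical law of $w$ tends to the law of $\omega$, and
\[
 \E e^{ita^\top w}\longrightarrow e^{-\E u(t\omega)}\qquad(t\in\R).
\]
\end{enumerate}
\end{proposition}

\subsection{The two scores}\label{sec:scores}

Holding the board fixed, let $F=\Pp(a^\top q\le V(M))$ and $G=\Pp(a^\top p\ge V(M))$. By symmetry, $1/2$ lies between $F$ and $G$. We use the following facts about an $r\times r'$ board with independent, identically distributed atomless entries \cite[(2.1) and (2.2)]{Zhou}. There are measures $m_k$, depending on the entry law but not on $r,r'$, such that
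\begin{equation}\label{eq:mark}
 \Pp_{r,r'}\bigl(K=k,\ (F,G)\in dF\,dG\bigr)=\binom rk\binom{r'}kF^{r-k}G^{r'-k}\,m_k(dF\,dG).
\end{equation}
Also, for $h>0$,
\begin{equation}\label{eq:pass}
 \Pp(|1-K/r-F|\ge h)\le2e^{1/4-rh^2/16},
\end{equation}
and the same holds with $G,r'$ in place of $F,r$. On the square board define
\[
 U_1=\sqrt n\,(F-1+K/n),\qquad U_2=\sqrt n\,(G-1+K/n).
\]
These scores have uniformly sub-Gaussian tails, and
\begin{equation}\label{eq:straddle}
 |K-n/2|\le\sqrt n\max_i|U_i|,\qquad \sqrt n\,\bigl(|F-\tfrac12|+|G-\tfrac12|\bigr)=|U_1-U_2|.
\end{equation}
The next limit is Zhou's. We give a short proof because our entry law may depend on $n$.

\begin{lemma}\label{lem:scores}
$U=(U_1,U_2)$ converges in law to $N(0,I_2/4)$.
\end{lemma}

\begin{proof}
Fix $t\in[0,\infty)^2$, let $d_i=\lfloor t_i\sqrt n\rfloor$, and put
\[
 \Lambda_d=\mathbf 1_{\{K\le3n/4\}}\prod_{j=1}^{d_1}\frac{(n+j)F}{n+j-K}\prod_{j=1}^{d_2}\frac{(n+j)G}{n+j-K}.
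\]
By \eqref{eq:mark}, $\E\Lambda_d=\Pp_{n+d_1,n+d_2}(K\le3n/4)$. This tends to one by \eqref{eq:pass}, since $\max(F,G)\ge1/2$. In the $i$th product, the factor of index $j$ is at most $1+4d_i/n$ times the factor of index $j+d_i$. Hence $\Lambda_d^2\le C_t\Lambda_{2d}$, and $\Lambda_d$ is uniformly integrable.

A factor of the first product equals $1+(\sqrt nU_1-j(1-F))/(n+j-K)$. Since $F,G,K/n\to1/2$ in probability, $\log\Lambda_d=2t^\top U-\|t\|^2/2+o_{\Pp}(1)$. Every limit law of $U$ thus satisfies $\E e^{2t^\top U}=e^{\|t\|^2/2}$ on a quadrant, and this determines the law.
\end{proof}

\subsection{Inverting the scores}

Work along a subsequence given by Proposition~\ref{prop:profile}, and put
\[
 \kappa=\frac1{2\pi}\int_\R e^{-\E u(t\omega)}\,dt .
\]
The following local estimate uses Stone's smoothing method \cite{Sto}. As in \cite[Lemma 2.1]{Zhou}, the spread of the weights removes any lattice effect.

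\begin{lemma}\label{lem:local}
We have $0<\kappa<\infty$. Take any boards in $\cB_n$ and any $s_n\to0$ with $\liminf\sqrt n\,s_n>0$. Then $\Pp(0<a^\top w\le s_n)\sim\kappa s_n$.
\end{lemma}

\begin{proof}
Let $\Phi_n(t)=\prod_j\phi(tw_j)$. The law of $\omega$ has a positive density on $(0,\infty)$, so a fixed fraction of the $w_j$ lies in $[1,2]$. By Lemma~\ref{lem:entry}, $|\Phi_n(t)|\le e^{-c|t|^\beta}$ for $1\le|t|\le cb_n$. In particular $0<\kappa<\infty$.

Fix $T$. Uniformly for $c\le|s|\le T$,
\[
 \frac1n\sum_j\bigl(1-|\phi_Y(sw_j)|\bigr)\longrightarrow\E\bigl(1-|\phi_Y(s\omega)|\bigr).
\]
The limit is continuous in $s$. It is positive because the set $\{|\phi_Y|=1\}$ is countable. So $\Phi_n$ is exponentially small on $cb_n\le|t|\le Tb_n$, a range of polynomial length.

Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. Since $1/s_n=O(b_n)$, the two bounds and dominated convergence give
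\[
 \frac1{s_n}\E\psi\Bigl(\frac{a^\top w}{s_n}\Bigr)=\frac1{2\pi}\int\widehat\psi(s_nt)\Phi_n(t)\,dt\longrightarrow\kappa\int\psi .
\]
The indicator of $(0,1]$ lies between two such functions whose integrals are arbitrarily close to one.
\end{proof}

The lemma holds for every choice of boards. With \eqref{eq:straddle}, it shows that for large $n$
\begin{equation}\label{eq:vbound}
 \sqrt n\,|v|\le1+(2/\kappa)\,|U_1-U_2|\qquad\text{on }\cB_n .
\end{equation}
Thus $\sqrt n\,v$ is tight. Symmetry and monotonicity also give $\sqrt n\,(\Pp(a^\top w\le s/\sqrt n)-\frac12)\to\kappa s$, locally uniformly in $s$ and uniformly on $\cB_n$. Apply this to $M$ and to $-M^\top$. The latter has the same law as $M$, value $-V(M)$, and optimal column strategy $p$. We obtain
\[
 \sqrt n\,(F-\tfrac12)=\kappa\sqrt n\,v+o_{\Pp}(1),\qquad \sqrt n\,(G-\tfrac12)=-\kappa\sqrt n\,v+o_{\Pp}(1).
\]
The two slopes are equal, so the value cancels from $U_1+U_2$. Lemma~\ref{lem:scores} now gives
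\begin{equation}\label{eq:joint}
 \Bigl(\frac{K-n/2}{\sqrt n},\ \sqrt n\,v\Bigr)=\Bigl(\frac{U_1+U_2}2,\ \frac{U_1-U_2}{2\kappa}\Bigr)+o_{\Pp}(1)
 \Longrightarrow\Bigl(\frac{Z_1}{\sqrt8},\ \frac{Z_2}{\sqrt8\,\kappa}\Bigr).
\end{equation}

\subsection{Moments and the stable constant}

The first coordinate of \eqref{eq:joint} has bounded moments of all orders by \eqref{eq:straddle}. For the second, fix $s>0$. The contribution of $\cB_n$ to $\E|\sqrt n\,v|^s$ is bounded, by \eqref{eq:vbound}. Boards outside $\cB_n$ with $|v|\le n^{-1/2+o(1)}$ contribute at most $n^{-1/13+o(1)}$.

The remaining boards have probability $O(n^{-A})$ for every $A$. If $W_n>t$, every column has an entry above $t$. Hence
\[
 \Pp(|W_n|>t)\le2\bigl(n\Pp(Y>t)\bigr)^n\le2(Cnt^{-\beta})^n .
\]
So $\E|v|^{2s}$ is at most a power of $n$ for large $n$, and the remaining boards contribute $o(1)$ by Cauchy--Schwarz. As $s$ is arbitrary, all absolute moments converge in \eqref{eq:joint}.

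Since $\E W_n=0$ by symmetry, it follows that along the subsequence
\[
 \tau_n\sim\frac{b_nn^{-3/2}}{\sqrt8\,\kappa}.
\]
Every subsequence contains such a subsequence. This proves Theorem~\ref{thm:main} with $K$ in place of $K_R$ and $K_C$. For atomless $Y$ the three coincide. Section~\ref{sec:atoms} compares them for the other laws.

Under the hypothesis of Theorem~\ref{thm:stable}, $n(1-\phi_Y(t/b_n))\to|t|^\alpha$. Since $1-\phi_Y(1/t)\asymp Q(t)$, the sequence $b_n$ is admissible, and $u(t)=|t|^\alpha$. Use
\[
 \E S^{-s}=\frac{\Gamma(1+2s/\alpha)}{\Gamma(1+s)},\qquad
 \E Z_+^s=\frac{2^{s/2}\,\Gamma((1+s)/2)}{2\sqrt\pi}\qquad(s>0).
\]
The condition $\E\omega=1$ identifies $\omega$ with \eqref{eq:weights}. Then
\[
 \kappa=\frac{\Gamma(1+1/\alpha)}{\pi(\E\omega^\alpha)^{1/\alpha}},\qquad
 \E\omega^\alpha=\Bigl(\frac{\pi}{\Gamma(1+1/\alpha)}\Bigr)^{\alpha}\frac{\Gamma((1+\alpha)/2)}{2\sqrt\pi\,\Gamma(1+\alpha/2)} .
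\]
This gives \eqref{eq:constant}. The statement about the weights is Proposition~\ref{prop:profile}(ii).

\section{A regularized game with conditionally Gaussian weights}\label{sec:regularized}

Changing the signs of rows and columns preserves the law of the board, but it moves the all-ones vectors that normalize the strategies. We replace that normalization by a random field, which can absorb the signs. In this section $M$ has independent entries distributed as $\xi$, and both of its sides are $n+O(1)$. Put
\[
 \eta=n^{-1/2}e^{\sqrt{\log n}} .
\]
Thus $\eta=n^{-1/2+o(1)}$, while $n\eta^2$ exceeds every power of $\log n$.

\subsection{Averaging signs}

Let $f=(h,g)$ be independent of $M$, with one independent $N(0,\eta)$ coordinate for each column and each row. Define $z=(x,y)$ by
\begin{equation}\label{eq:lcp}
 z\ge0,\qquad(\eta+\mathcal A)z-f\ge0,\qquad z^\top\bigl((\eta+\mathcal A)z-f\bigr)=0,\qquad
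 \mathcal A=\begin{pmatrix}0&M^\top\\-M&0\end{pmatrix}.
\end{equation}
To obtain a solution, maximize $h^\top x-\frac\eta2\|x\|^2-\frac1{2\eta}\|(Mx+g)_+\|^2$ over $x\ge0$ and put $y=(Mx+g)_+/\eta$. Since $\mathcal A$ is skew-symmetric, solutions $z,z'$ for fields $f,f'$ satisfy
\begin{equation}\label{eq:monotone}
 \eta\|z-z'\|^2\le(f-f')^\top(z-z').
\end{equation}
So the solution is unique, and $\|z\|\le\|f\|/\eta$.

Let $I$ and $J$ be uniformly random sets of rows and of columns, independent of each other and of $M$. Put
\[
 R=\eta\bigl(\eta^2+M_{IJ}^\top M_{IJ}\bigr)^{-1},\qquad\chi_j=R_{jj},
\]
where $R$ is extended by zero outside $J$. Then $0\preceq R\preceq\eta^{-1}$. Given $R$, let $\tilde x$ have law $N(0,R)$.

\begin{lemma}\label{lem:signs}
The vector $x$ has the law of $(|\tilde x_j|)_j$. The same holds for $y$ with the board transposed.
\end{lemma}

Sign averages of this kind were used for games by Cover \cite{Cov} and Brandl \cite{Bra}, and for the surviving set of a Lotka--Volterra system by Serv\'an et al.\ \cite{Ser}. Here we keep the magnitudes as well as the support.

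\begin{proof}
For a set $T$ of labels, let $z^T=(\eta+\mathcal A_{TT})^{-1}f_T$, extended by zero. Let $\zeta^T$ equal $z^T$ on $T$ and $(\eta+\mathcal A)z^T-f$ off $T$. This is an invertible linear image of $f$, so almost surely it has no zero coordinate. The solution then has support $T$ exactly when $\zeta^T>0$, and in that case it equals $z^T$.

For a diagonal sign matrix $D$, the map $(\mathcal A,f)\mapsto(D\mathcal AD,Df)$ preserves the joint law. It sends $z^T,\zeta^T$ to $Dz^T,D\zeta^T$. The signs of $\zeta^T$ are therefore uniform and independent of the vector $|z^T|$ of absolute values. Summing over $T$ shows that $z$ has the law of $|z^T|$ for an independent uniform $T$. Given $M$ and $T$, the vector $z^T$ is Gaussian with covariance $\eta(\eta^2-\mathcal A_{TT}^2)^{-1}$. The column block of this matrix is $R$.
\end{proof}

\subsection{The size of the regularized weights}

Let $\mu_n$ be the law of $\chi_1$ on the $n\times n$ board, and let $\nu_n$ be the law of $\sqrt{\chi_1}\,|Z|$ with $Z$ independent of $\chi_1$.

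\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] Each moment of $\nu_n$ is bounded, and $\delta_0$ is not a limit point of $\nu_n$.
\item[(b)] W.o.p., all coordinates of $x$ and $y$ are at most $(\log n)^C$, and their empirical fourth moments are at most $C$. The bounded Lipschitz distance between $\nu_n$ and either empirical law tends to zero w.o.p.
\item[(c)] If $u_n\to u$ and $\nu_n\to\nu$ along a subsequence, then $\nu$ is the law of $Z_+/\sqrt{\Sigma_0}$, where $\Sigma_0\in(0,\infty)$ is independent of $Z$ and
\begin{equation}\label{eq:fixed}
 \E e^{-s\Sigma_0/2}=\exp\Bigl(-\int u(\sqrt s\,t)\,\nu(dt)\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

The proof uses rank bounds and a Gaussian representation of quadratic forms. Both are familiar from heavy-tailed random matrices; see Bordenave and Guionnet \cite{BG}.

\begin{proof}
\emph{Concentration.} Suppose $\psi(0)=0$ and $|\psi(s)-\psi(s')|\le(\log n)^C(|s-s'|+|s-s'|^c)$. We claim that
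\begin{equation}\label{eq:conc}
 \frac1n\sum_j\psi(\chi_j)-\int\psi\,d\mu_n\longrightarrow0\qquad\text{w.o.p.}
\end{equation}
After linear interpolation on a grid, we may assume that the Lipschitz constant of $\psi$ is at most a power of $\log n$. Changing one row together with its membership in $I$ changes $R$ by a matrix of rank at most two. So does changing the membership of one column in $J$. In either case $\sum_j|\Delta\chi_j|\le2/\eta$. The bounded differences inequality gives concentration about the mean, by the choice of $\eta$. The same rank bound shows that a bounded change of the dimensions changes the mean by $o(1)$. This proves \eqref{eq:conc}.

\emph{One row.} Let $\chi$ be the diagonal entry at row $i$ of the corresponding matrix for the transposed board. The Schur complement formula gives
\begin{equation}\label{eq:schur}
 \chi=\frac{\mathbf 1_{\{i\in I\}}}{\eta+a^\top R'a}.
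\end{equation}
Here $a$ is row $i$, and $R'$ is the matrix $R$ of the board without that row. The indicator, $a$ and $R'$ are independent. On the $n\times n$ board, $\chi$ has law $\mu_n$. If $\tilde x'$ has conditional law $N(0,R')$, independently of $a$, then
\begin{equation}\label{eq:laplace}
 \E e^{-s\,a^\top R'a/2}=\E e^{i\sqrt s\,a^\top\tilde x'}=\E\prod_j\phi(\sqrt s\,\tilde x'_j).
\end{equation}

\emph{A lower bound.} Suppose $\int\ell(\sqrt s)\,\mu_n(ds)\to0$ along a subsequence. By concavity and Lemma~\ref{lem:entry}(a), \eqref{eq:conc} applies to $\psi(s)=\ell(\sqrt s)$. Lemma~\ref{lem:entry}(d) then gives $\sum_ja_j^2R'_{jj}\to0$ in probability. This sum is the mean of the nonnegative form $a^\top R'a$ over the signs of $a$, so the form also tends to zero. By \eqref{eq:schur}, $\mu_n([1,\infty))\to1/2$, which is a contradiction. Hence
\begin{equation}\label{eq:lower}
 \int\ell(\sqrt s)\,\mu_n(ds)\ge c,\qquad\text{and}\qquad\Lambda:=\frac1n\sum_j\ell(\sqrt{\chi_j})\ge c\quad\text{w.o.p.}
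\end{equation}

Fix $R$ with $\Lambda\ge c$. The part of $\Lambda$ contributed by the indices with $|\tilde x_j|\ge\sqrt{\chi_j}$ is at most $\Lambda$ and has mean at least $3\Lambda/10$. So $\cL(\tilde x)\ge\Lambda/10$ with probability at least $1/5$. By Gaussian isoperimetry, $\tilde x$ is w.o.p.\ within Euclidean distance $(\log n)/\sqrt\eta$ of a vector with this property. By Jensen's inequality, the value of $\cL$ on the difference is at most $C\ell((\log n)/\sqrt{n\eta})=o(1)$. Subadditivity of $\sqrt\cL$ gives $\cL(\tilde x)\ge c$ w.o.p.

\emph{An upper tail.} Let $1\le s\le1/\eta$. W.o.p., $\sqrt s\,|\tilde x'_j|\le(\log n)/\eta=o(b_n)$ for all $j$ and all such $s$. By Lemma~\ref{lem:entry}(a),(c), the product in \eqref{eq:laplace} then has modulus at most $\exp(-cs^{\beta/2}\cL(\tilde x'))$. Since $\chi>s$ forces $a^\top R'a<1/s$, we get
\[
 \Pp(\chi>s)\le2e^{-cs^{\beta/2}}+O(n^{-A})\qquad\text{for every }A,
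\]
uniformly in $s$. By transposition the same bound holds for each $\chi_j$. As $\chi\le1/\eta$, all moments of $\mu_n$ are bounded. Together with \eqref{eq:lower} and $\ell(\sqrt s)\le C(s^{\beta/2}+s)$, this proves (a). With Lemma~\ref{lem:signs} it also gives the bound on the coordinates in (b).

\emph{Empirical laws.} Let $\psi(0)=0$, and let the Lipschitz constant of $\psi$ be at most a power of $\log n$. Since $\|R\|\le1/\eta$, Gaussian concentration shows that the difference between $n^{-1}\sum_j\psi(|\tilde x_j|)$ and its mean given $R$ tends to zero w.o.p. Applying \eqref{eq:conc} to $s\mapsto\E\psi(\sqrt s\,|Z|)$ replaces that mean by $\int\psi\,d\nu_n$. By tightness of $\nu_n$, finitely many tests control the bounded Lipschitz distance at a given tolerance. The test $\min(t,(\log n)^C)^4$ controls the fourth moment. This proves (b).

\emph{The limit.} By (b) and \eqref{eq:cf}, the transform \eqref{eq:laplace} tends to the right side of \eqref{eq:fixed}. That function tends to one as $s\to0$. It tends to zero as $s\to\infty$, because $\nu\ne\delta_0$. Thus $a^\top R'a\Rightarrow\Sigma_0\in(0,\infty)$, and \eqref{eq:schur} gives (c).
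\end{proof}

\subsection{Averaging the field}

Put $\hat x=\E[x\mid M]$ and $\hat y=\E[y\mid M]$. The field has mean zero, so \eqref{eq:lcp} gives
\begin{equation}\label{eq:certificate}
 M\hat x\le\eta\hat y,\qquad M^\top\hat y\ge-\eta\hat x .
\end{equation}
If an event holds w.o.p., Markov's inequality shows that w.o.p.\ its conditional failure probability given $M$ is $O(n^{-A})$ for every $A$. Since $\|z\|\le\|f\|/\eta$, such failures contribute $o(1)$ to each conditional moment of $z$. Lemma~\ref{lem:regular} therefore gives, w.o.p.,
\begin{equation}\label{eq:hat}
 \max_j\hat x_j\le(\log n)^C,\qquad\sum_j\hat x_j\ge cn,\qquad\sum_j\hat x_j^4\le Cn,
\end{equation}
and likewise for $\hat y$.

\begin{lemma}\label{lem:slack}
On a board with $n$ columns and $n$ or $n+1$ rows, put $w=nq$ and $v=nV(M)$. Then w.o.p.
\[
 |v|\le n^{-1/2+o(1)},\qquad\sum_i\hat y_i\bigl(v-(Mw)_i\bigr)\le n^{1/2+o(1)} .
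\]
\end{lemma}

\begin{proof}
Normalize $\hat x$ and $\hat y$ and use them as strategies. By \eqref{eq:certificate},
\[
 -\frac{\eta\max_j\hat x_j}{\sum_i\hat y_i}\le V(M)\le\frac{\eta\max_i\hat y_i}{\sum_j\hat x_j}.
\]
The sum in the lemma is at most $|v|\sum_i\hat y_i+\eta\,\hat x^\top w$. Now use \eqref{eq:hat} and $\sum_jw_j=n$.
\end{proof}

This proves the first assertion of Proposition~\ref{prop:profile}.

\section{What does a fresh row detect?}\label{sec:fresh}

Every term of the sum in Lemma~\ref{lem:slack} is nonnegative. A row is therefore rarely both used by the regularized game and slack in the true one. We turn this into a comparison of $x$ and $w$.

\subsection{Adding one row}

Let $M$ be $n\times n$. Adjoin a fresh row $a$ with label $0$ and field $g_0$, and let $y_0$ be its weight in the enlarged regularized game. Put
\[
 \theta=n^{-1/3},\qquad\Pi(a)=\Pp(y_0\ge\theta\mid M,a),\qquad
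 \Psi(M)=\E\bigl[\Pi(a)\min\{(v-a^\top w)_+,n\}\bigm|M\bigr].
\]
The symbols $x,w,v$ refer to the board without the new row.

\begin{lemma}\label{lem:row}
We have $\E\Psi(M)\le n^{-1/6+o(1)}$. Moreover, uniformly in $M$ and $a$,
\begin{equation}\label{eq:used}
 \Pi(a)\ge\Pp(a^\top x>n^{-1/5}\mid M,a)-n^{-1/12}\|a\|-o(1).
\end{equation}
\end{lemma}

\begin{proof}
If $a^\top w<v$, the enlarged board has the same value and the same optimal column strategy. Row $0$ then has slack $v-a^\top w$. Also $\hat y_0\ge\theta\,\Pi(a)$. On the enlarged board, the event of Lemma~\ref{lem:slack} is invariant under permutations of the rows. So the term of row $0$, restricted to this event, has expectation at most $n^{-1/2+o(1)}$. Divide by $\theta$. The complementary event contributes at most $n$ times its probability.

Write $x(h)$ for the solution on $M$ as a function of the column field. The old coordinates of the enlarged solution solve \eqref{eq:lcp} with column field $h-y_0a$. The inequality for row $0$ reads
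\[
 \eta y_0-a^\top x(h-y_0a)\ge g_0 .
\]
By \eqref{eq:monotone}, the function $t\mapsto\eta t-a^\top x(h-ta)$ is increasing. Hence $a^\top x(h-\theta a)+g_0>\eta\theta$ implies $y_0\ge\theta$. The laws of $h-\theta a$ and $h$ differ in total variation by at most $\theta\|a\|/\sqrt\eta\le n^{-1/12}\|a\|$. Finally, $\Pp(g_0\le\eta\theta-n^{-1/5})\to0$.
\end{proof}

Call $x$ \emph{regular} if its empirical fourth moment is at most $C$ and its empirical law is within $\delta_n$ of $\nu_n$. By Lemma~\ref{lem:regular}, we can choose $\delta_n\to0$ so that regularity fails with probability $O(n^{-2})$. Let $\cB_n$ consist of the boards that have unique optima, satisfy \eqref{eq:hat}, and have
\[
 |v|\le n^{-1/3},\qquad\Psi(M)\le n^{-1/12},\qquad\Pp(x\text{ is regular}\mid M)\ge1-1/n .
\]
Markov's inequality gives $\Pp(M\notin\cB_n)=O(n^{-1/13})$.

Pass to a subsequence with $u_n\to u$ and $\nu_n\to\nu$, and fix boards in $\cB_n$. For the rest of this section only $a$ and the fields are random. We must still allow $w$ to be very uneven, so we first rescale it. Put $c_0=Q(1)/2$, let $\rho\ge1$ be the least number with $\cL(w/\rho)\le c_0$, and write $w'=w/\rho$. Then
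\begin{equation}\label{eq:rho}
 \cL(w')=c_0\qquad\text{whenever }\rho>1.
\end{equation}
Since $\ell(w'_j)\le c_0n<\ell(b_n)$, every $w'_j$ is at most $b_n$. Lemma~\ref{lem:entry}(a) thus gives $\cL(w'/L)\le CL^{-\beta}$ for $L\ge1$.

We shall twice use the fact that the support of a symmetric infinitely divisible law on $\R^d$ is a closed subgroup. To see this, keep the Gaussian part and the jumps larger than $\epsilon$. By symmetry, the support of this part is a closed group, and it increases as $\epsilon\downarrow0$. The independent remainder tends to zero in probability. So the support of the whole law is the closure of the union of these groups.

By \eqref{eq:cf}, $a^\top x$ converges in law to a symmetric infinitely divisible variable $X$. Its characteristic function is integrable. Hence $X$ has a density, and its support is $\R$.

\subsection{No weight escapes to a few actions}

For $\alpha<1$, a few coordinates could carry much of the weight without affecting the limit law of $a^\top w$. We exclude this by looking at the rare rows that have a sizeable negative entry in one of these coordinates.

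\begin{lemma}\label{lem:ui}
The empirical laws of $w'$ are uniformly integrable.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\Pp(a^\top x>3)\ge5\gamma$ for large $n$, and put $s_j=\gamma/(1+\hat x_j)$. Then $\Pp(s_jx_j>1)\le\gamma$. By \eqref{eq:hat}, $s_j\ge(\log n)^{-C}$, and $a_jx_j\to0$ in probability uniformly in $j$. Let $a^{(j)}$ be $a$ with coordinate $j$ set to zero, and put
\[
 E_j=\Bigl\{\|a^{(j)}\|<L,\quad|a^{(j)\top}w'|<L/4,\quad\max_{k\ne j}|a_k|w'_k<L\Bigr\}.
\]
By Lemma~\ref{lem:entry}(d), we can fix $L\ge4$ so that $\Pp(E_j^c)\le\gamma$ for every $j$. With probability at least $3\gamma-o(1)$, the event $E_j$ then holds together with $s_jx_j\le1$ and $a^{(j)\top}x>2$. None of these conditions involves $a_j$.

Fix a value of $a_j$ in $[-s_j,-L/w'_j]$, if this interval is nonempty. The three conditions force $a^\top x>1$. So \eqref{eq:used} gives $\E[\Pi(a);E_j\mid a_j]\ge2\gamma$. On $E_j$ we also have
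\[
 v-a^\top w\ge-1+\rho\,(|a_j|w'_j-L/4)\ge\tfrac12|a_j|w'_j ,
\]
and the last quantity is at most $n$. The events $E_j\cap\{|a_j|w'_j\ge L\}$ are disjoint. Summing over $j$ and using symmetry gives
\begin{equation}\label{eq:planted}
 n^{-1/12}\ge\Psi\ge\frac\gamma2\sum_jw'_j\,\E\bigl[|\xi|;\ L/w'_j\le|\xi|\le s_j\bigr].
\end{equation}

Fix $A>0$. Let $H$ be the set of $j$ with $\ell(w'_j)\le Aw'_j$ and $w'_j\ge A's_j^{-2}$. For $j\in H$,
\[
 n\E[\xi^2;|\xi|<L/w'_j]\le(L/w'_j)^2\ell(w'_j)\le L^2As_j^2/A' .
\]
Choose $A'$ so that this is at most half the bound in Lemma~\ref{lem:entry}(b). The expectation in \eqref{eq:planted} is then at least $cs_j/n$ for $j\in H$. Hence $n^{-1}\sum_{j\in H}w'_j\to0$.

The indices with $\ell(w'_j)>Aw'_j$ contribute at most $c_0/A$ to the mean of $w'$. All other indices outside $H$ have $w'_j<A's_j^{-2}$, and $n^{-1}\sum_js_j^{-4}\le C$ by \eqref{eq:hat}. Therefore
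\[
 \limsup_n\frac1n\sum_jw'_j\mathbf 1_{\{w'_j>T\}}\le\frac{c_0}A+\frac{CA'^2}T .
\]
Let $T\to\infty$ and then $A\to\infty$.
\end{proof}

\subsection{Equal signs force proportional weights}

Fix $\delta>0$. On $\{a^\top w'<-\delta\}$, the slack $v-a^\top w$ is at least $\delta/2$ for large $n$. The norms $\|a\|$ are tight, so \eqref{eq:used} gives
\[
 \Pp(a^\top x>\delta,\ a^\top w'<-\delta)\le2\Psi/\delta+o(1)\longrightarrow0 .
\]
By Markov's inequality and a diagonal choice, we can fix regular realizations of $x$ for which this probability, now over $a$ alone, tends to zero for every $\delta$. Every joint limit of $(a^\top x,a^\top w')$ is symmetric, and is therefore supported on
\[
 \mathcal C=\{(s,t)\in\R^2:st\ge0\}.
\]

Let $H'=\{j:w'_j>n^{1/4}\}$. Since $\ell(n^{1/4})\to\infty$ and $\cL(w')\le c_0$, we have $|H'|=o(n)$. The fourth moment bound and Lemma~\ref{lem:entry}(d) give $\sum_{j\in H'}a_jx_j\to0$ in probability. Outside $H'$, both $x_j$ and $w'_j$ are $O(n^{1/4})=o(b_n)$. The summands $a_j(x_j,w'_j)$ there form a null array. All the sums are tight by Lemma~\ref{lem:entry}(d). Along a further subsequence, therefore,
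\[
 (a^\top x,a^\top w')\Longrightarrow(X,X')+(0,X''),
\]
where $(X,X')$ is symmetric and infinitely divisible, and $X''$ is independent of it.

The support of $(X,X')$ is a closed group, and a translate of it lies in $\mathcal C$. This group cannot contain two linearly independent vectors, because every translate of a planar lattice meets the complement of $\mathcal C$. Since $X$ has a density, the group is a line $\{(s,\lambda s):s\in\R\}$. For each $t$ in the support of $X''$ we then have $s(\lambda s+t)\ge0$ for all $s$. So $t=0$ and $\lambda\ge0$. We conclude that
\[
 a^\top(w'-\lambda x)\longrightarrow0\quad\text{in probability},\qquad\cL(w'-\lambda x)\longrightarrow0 .
\]

Since $\ell(\delta)\ge c\delta^2$ for $\delta\le1$, only $o(n)$ coordinates have $|w'_j-\lambda x_j|>\delta$. Lemma~\ref{lem:ui} improves this to $n^{-1}\sum_j|w'_j-\lambda x_j|\to0$. Comparing means gives
\[
 1/\rho\longrightarrow\lambda\bar\nu,\qquad\text{where }\bar\nu=\int s\,\nu(ds)>0 .
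\]
If $\lambda=0$, then $\rho\to\infty$ and $\cL(w')\to0$, contrary to \eqref{eq:rho}. Hence $\lambda>0$ and $\rho\lambda\to1/\bar\nu$.

It follows that $w$ and $x/\bar\nu$ have the same limiting empirical law, and that $a^\top(w-x/\bar\nu)\to0$ in probability. Neither limit law depends on the further subsequence. Put $\Sigma=\bar\nu^2\Sigma_0$. Lemma~\ref{lem:regular} and \eqref{eq:cf} now give the convergence in Proposition~\ref{prop:profile}. If $u(t)=|t|^\alpha$, the right side of \eqref{eq:fixed} is $\exp(-Cs^{\alpha/2})$, so $\Sigma$ is distributed as a multiple of $S$. The proposition is proved.

\section{Supports on a board with atoms}\label{sec:atoms}

It remains to compare $K_R,K_C$ with the support size $K$ of the smoothed board. For an optimal strategy $q$ of $B_n$, let $s(q)$ be its support size. Let $t(q)$ be the number of opposing actions that are tight against it, meaning that their payoff equals $W_n$. Zhou bounds $t(q)-s(q)$ under a finite variance assumption. We obtain the bound we need by the replacement method of Kahn, Koml\'os and Szemer\'edi \cite{KKS}.

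We use Kesten's concentration inequality \cite{Kes} (see also \cite{MR}), with the interval length sent to zero. If $k$ independent real variables have all atoms at most $\gamma<1$, then all atoms of their sum are at most
\begin{equation}\label{eq:kesten}
 C\gamma/\sqrt{k(1-\gamma)},
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lem:surplus}
There is a constant $D$ such that, w.o.p., every optimal strategy of either player with $t(q)\ge n/3$ has $t(q)\le s(q)+D$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the column player. A vertex occurring in a convex decomposition of $q$ has no larger support and at least as many tight rows. So let $q$ be a vertex of the optimal face, with support $J$ of size $k$.

The tight rows, restricted to $J$, affinely span $H=\{r\in\R^J:r^\top q_J=W_n\}$. Otherwise some nonzero $d\in\R^J$ with coordinate sum zero would have the same product with all of them. Averaging these products with an optimal row strategy shows that the common product is zero. Both $q\pm\epsilon d$ would then be optimal for small $\epsilon$, which is impossible at a vertex.

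Thus some $k$ rows span a hyperplane $H\subset\R^J$ whose normal has no zero coordinate, and $t(q)-k$ further rows lie in $H$. For any such hyperplane, let $\varrho(H)$ be the probability that it contains a fresh row. By \eqref{eq:kesten}, $\varrho(H)\le C/\sqrt k$.

\emph{Small supports.} For each $k$ with $k_0\le k\le n/4$, take a union bound over $J$, the spanning rows and the further rows. The probability is at most $8^n(C/\sqrt{k_0})^{n/12}$. Fix $k_0$ so that this is exponentially small.

Now let $k<k_0$, and take $L>0$ with $\Pp(Y>L)>0$. W.o.p., every set of fewer than $k_0$ columns has a row exceeding $L$ on all of them. So $W_n>L$. If $Y$ is bounded, then $b_n\asymp\sqrt n$, and Proposition~\ref{prop:profile} excludes this w.o.p. If $Y$ is unbounded, choose $L$ with $k_0\Pp(Y>L)<1/4$. Every tight row has an entry above $L$ in $J$. W.o.p., for every such $J$, fewer than $n/3$ rows do. So w.o.p.\ no vertex with $t(q)\ge n/3$ has $k\le n/4$.

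\emph{Large supports.} Let $k>n/4$ and fix a large integer $m$. Let $r'\in\R^J$ have independent compound Poisson coordinates with characteristic function $\exp(-(1-\phi_Y^2)/(2m))$. Let $\gamma<1$ be their largest atom. Write $H_0$ for the linear hyperplane parallel to $H$, and put $\varrho'(H)=\Pp(r'\in H_0)$.

The projection of $r'$ on the normal of $H$ has a positive characteristic function. Its largest atom is therefore $\varrho'(H)$, and this is at most $1/2$ for large $n$ by \eqref{eq:kesten}. We also have $|\phi_Y|\le\exp(-(1-\phi_Y^2)/2)$. By the inversion formula for atoms, $\varrho(H)$ is at most the atom at zero of a sum of $m$ independent such projections. Another use of \eqref{eq:kesten} gives
\[
 \varrho(H)\le\epsilon\varrho'(H),\qquad\epsilon=C/\sqrt m<1/2 .
\]

Call $H$ \emph{heavy} if $\varrho(H)\ge2\gamma^{k/2}$, and put $l=\lfloor k/2\rfloor$. A subspace of dimension less than $l$ contains $r'$ with probability at most $\gamma^{k/2}$. So for heavy $H$, with probability at least $(\varrho'(H)/2)^l$, independent copies $r'_1,\dots,r'_l$ lie in $H_0$ and are linearly independent. The probability that $k$ given rows span a heavy hyperplane is thus at most
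\[
 \E\bigl[(2/\varrho'(H))^l;\ \text{the rows span a heavy $H$, and the $r'_i$ are linearly independent in }H_0\bigr].
\]
On this event, basis exchange shows that $H$ is determined by the directions $r'_i$ and some $k-l$ of the rows. Given these, the other $l$ rows lie in $H$ with probability $\varrho(H)^l$. Summing over the choices of the $k-l$ rows bounds the expectation by $2^k(2\epsilon)^l$.

If $H$ is not heavy, $D$ prescribed further rows lie in it with probability at most $(2\gamma^{n/8})^D$. There are at most $4^n$ choices of columns and spanning rows. The total failure probability is at most
\[
 8^n(2\epsilon)^{n/8-1}+4^nn^D(2\gamma^{n/8})^D .
\]
Choose $m$ and then $D$ so that both terms are exponentially small.
\end{proof}

We finish with the perturbation argument of \cite[Section 2.4]{Zhou}. Fix $B_n$ and the noise matrix, and let $I,J$ be the supports of an optimal pair at amplitude $\varepsilon$. For all small $\varepsilon$, the board $B_n$ has optima $p_0,q_0$ supported within $I,J$, with $q_0$ tight on $I$ and $p_0$ tight on $J$. Indeed, there are finitely many pairs $(I,J)$. For a pair that recurs as $\varepsilon\to0$, any limit point of the corresponding optima has these properties. Choose $\varepsilon_n\le e^{-n}$ so small that this holds at $\varepsilon=\varepsilon_n$ with probability at least $1-e^{-n}$.

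By \eqref{eq:straddle}, $K\ge2n/5$ w.o.p. Since $s(q_0)\le K\le t(q_0)$, Lemma~\ref{lem:surplus} gives $s(q_0)\ge K-D$ and $t(q_0)\le K+D$. For every optimal row strategy $p$, complementary slackness gives $s(p)\le t(q_0)$ and $t(p)\ge s(q_0)\ge n/3$. A second use of the lemma yields
\[
 K-2D\le s(p)\le K+D .
\]
The same holds for the column player. So $K_R$ and $K_C$ differ from $K$ by at most $2D$ w.o.p., and always by at most $n$. Both the limit and the moments transfer. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:stable}.

\section{Where the argument stops}

Theorem~\ref{thm:main} needs some restriction on the tails. If $\Pp(Y>t)\ge1/\log t$ for large $t$, then one row of large entries gives $\Pp(W_n>t)\ge(\log t)^{-n}$. The value then has no finite positive moment at any size. We do not claim that \eqref{eq:feller} is necessary, and we do not know whether the support limit alone holds for every nondegenerate symmetric law.

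Zhou's theorem also includes uniqueness of the optimal strategies outside an exponentially rare event, and \cite[Theorem 3.2]{Zhou} extends this to symmetric laws with a diffuse component. We have not proved uniqueness for purely atomic laws of infinite variance. For such laws under \eqref{eq:feller}, Section~\ref{sec:atoms} shows that w.o.p.\ all optimal support sizes lie within a bounded distance of one another, which is enough for the joint limit.

\end{document}
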